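# A SHARP BOUND CONCERNING LINEAR FEEDBACK IN MIN-MAX QUADRATIC REGULATION WITH STAGEWISE BOUNDED DISTURBANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust regularized least-squares problem with one bounded perturbation is solved exactly by tuning a scalar parameter. Repeating this step over a horizon produces a linear regulator, whereas the optimal regulator is in general nonlinear. This paper determines the resulting loss for finite-horizon linear time-varying plants with a known state, a convex quadratic cost, no state or control constraints, and additive disturbances whose Euclidean norms obey fixed stagewise bounds. A Riccati recursion with one scalar parameter per stage gives a convex guaranteed cost whose infimum is at most $\pi/2$ times the optimal nonlinear cost, for every horizon and dimension. The constant is sharp: on suitable plants, the actual worst-case cost of every linear controller, of any order, is at least $\pi/2-\eta$ times the optimum, with $\eta>0$ arbitrarily small. For stagewise $\ell_p$ bounds, the sharp factor is $\pi/2$ when $p\ge2$ and infinite when $1\le p<2$. With partial measurements and zero initial state, it grows like the logarithm of the horizon.

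**Key words.** Least-squares, game problem, bounded disturbance, Riccati recursion, affine policy, nonlinear feedback.

## 1. INTRODUCTION.

A basic problem in design with uncertain data is the game

$$\min_\xi\ \max_{\|y\|\le\phi(\xi)}\ \left[\xi^TQ\xi+(A\xi-b+Hy)^TW(A\xi-b+Hy)\right],\tag{1.1}$$

where $Q>0$, $W\ge0$, and $y$ is an unknown perturbation. Sayed, Nascimento and Cipparrone [2] reduce (1.1) to ordinary least-squares with weights that depend on a scalar $\lambda$. For $\phi(\xi)=\|E_a\xi-E_b\|$, Sayed and Chen [1] show that the search for $\lambda$ has no local minima other than global ones. One of their motivating applications is state regulation, where (1.1) is the last step of a dynamic program.

That step cannot be repeated exactly, since the optimal cost-to-go is no longer quadratic. Assigning one parameter to each stage keeps it quadratic and yields a linear controller, but gives only an upper bound. A globally optimal choice of the parameters therefore leaves a further question open: how far is the design from the best of *all* feedback laws? We answer this question when the bound on each perturbation is fixed before the process starts. The answer is a factor of $\pi/2$, and no other linear design can guarantee less.

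The dynamic programming solution of such games goes back to Witsenhausen [3]. Under a single energy bound and zero initial state, nonlinear controllers offer no advantage [4, 5]. For stagewise bounds, Löfberg [6] computes linear policies by semidefinite relaxation. Mannini and Rawlings [7] treat the game, under additional assumptions on the data, by a Riccati recursion and a convex search over stagewise multipliers. The recursion used below and its convexity are of this known kind. Affine policies are optimal in certain one-dimensional problems with linear control costs [8], while in linearly constrained problems they can lose a factor that grows with the dimension [9]. Lower bounds that are computed instance by instance appear in [10, 11]. We know of no earlier universal constant for the quadratic game.

The number $\pi/2$ is familiar from the semidefinite relaxation of convex quadratic maximization over a cube (the little Grothendieck inequality, in Nesterov's form [12]); see [13] for related results on norm-bounded blocks. Those results compare two ways of evaluating a *fixed* linear system. Our upper bound uses the same Gaussian rounding, applied to a costate process, to produce a disturbance that is effective against every causal policy. The matching lower bound needs a different idea, because the static extremal examples have no control input and hence do not separate linear from nonlinear feedback. We construct a prediction game on several time scales in which the most damaging disturbances look white to a linear controller but can be learned by a nonlinear one.

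Sec. 2 states the two main theorems and Sec. 3 gives two extensions. The main proofs are in Secs. 4–6.

## 2. MULTISTAGE ROBUST LEAST-SQUARES.

All quantities are real, and $\|\cdot\|$ is the Euclidean norm. Consider the plant

$$x_{i+1}=F_ix_i+G_iu_i+H_iy_i,\qquad \|y_i\|\le\phi_i,\qquad 0\le i\le N,\tag{2.1}$$

where $x_0$ is known, $y_i\in\mathbb R^{m_i}$, and the $\phi_i\ge0$ are given numbers. The cost is

$$J=x_{N+1}^TP_{N+1}x_{N+1}+\sum_{i=0}^N\left[u_i^TQ_iu_i+x_i^TR_ix_i\right],\tag{2.2}$$

with $Q_i>0$, $R_i\ge0$ and $P_{N+1}\ge0$.

A *policy* selects each $u_i$ as a function of $y_0,\dots,y_{i-1}$. This includes every state feedback with memory. We call a policy *linear* if these functions are affine, which includes every time-varying linear controller of any order. Define

$$J_{\rm opt}=\inf_{\text{all policies}}\ \sup_y J,\qquad J_{\rm lin}=\inf_{\text{linear policies}}\ \sup_y J.\tag{2.3}$$

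Ratios $J_{\rm lin}/J_{\rm opt}$ always refer to instances with $J_{\rm opt}>0$. Dynamic programming gives $J_{\rm opt}=V_0(x_0)$, where $V_{N+1}(x)=x^TP_{N+1}x$ and

$$V_i(x)=x^TR_ix+\min_u\Big[u^TQ_iu+\max_{\|y\|\le1}V_{i+1}(F_ix+G_iu+\phi_iH_iy)\Big].\tag{2.4}$$

By induction, $V_i$ is finite and jointly convex in $(x,\phi)$, and therefore continuous. The minimizing $u$ is unique and continuous in $x$, so $J_{\rm opt}$ is attained by a continuous state feedback.

For $\lambda=(\lambda_0,\dots,\lambda_N)$, define backwards in time

$$\begin{aligned}
S_i&=\lambda_iI-H_i^TP_{i+1}H_i,\\
W_i&=P_{i+1}+P_{i+1}H_iS_i^{-1}H_i^TP_{i+1},\\
K_i&=(Q_i+G_i^TW_iG_i)^{-1}G_i^TW_iF_i,\\
P_i&=R_i+K_i^TQ_iK_i+(F_i-G_iK_i)^TW_i(F_i-G_iK_i).
\end{aligned}\tag{2.5}$$

The passage from $P_{i+1}$ to $W_i$ is the weight correction of [1, 2]. Let $\Lambda$ be the set of $\lambda$ for which every $S_i$ is positive definite. It is open and nonempty, and its elements have positive entries. On $\Lambda$, put

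$$\Gamma(\lambda)=x_0^TP_0x_0+\sum_{i=0}^N\lambda_i\phi_i^2.\tag{2.6}$$

**THEOREM 2.1.** *The following hold for every instance of (2.1)–(2.2).*

*(a) The set $\Lambda$ and the function $\Gamma$ are convex.*

*(b) For $\lambda\in\Lambda$, the feedback $u_i=-K_ix_i$ gives $J\le x_0^TP_0x_0+\sum_i\lambda_i\|y_i\|^2$ for all $y$. Its worst-case cost is thus at most $\Gamma(\lambda)$.*

*(c) The guaranteed cost satisfies*

$$J_{\rm opt}\ \le\ J_{\rm lin}\ \le\ \inf_{\lambda\in\Lambda}\Gamma(\lambda)\ \le\ \frac\pi2\,J_{\rm opt}.\tag{2.7}$$

**THEOREM 2.2.** *For every $\eta>0$ there is a time-varying instance of (2.1)–(2.2), with scalar $u_i$ and $y_i$, $x_0=0$ and $\phi_i=1$, such that*

$$J_{\rm lin}\ge1,\qquad J_{\rm opt}\le\frac2\pi+\eta.$$

*Consequently, the supremum of $J_{\rm lin}/J_{\rm opt}$ over all plants, dimensions and horizons equals $\pi/2$.*

The constant is also a computational threshold. With $G_i=0$, the computation of $J_{\rm opt}$ includes the maximization of a positive semi-definite quadratic form over a cube. Briët, Regev and Saket [14] proved that approximating this maximum within any constant factor below $\pi/2$ is NP-hard.

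To recover (1.1), let a vector $\xi$ be chosen before time zero, set $x_0=A\xi-b$ and $\phi_i=\phi_i(\xi)$, and add $\xi^TQ\xi$ to the cost. Problem (1.1) is the case $N=0$, $F_0=I$, $G_0=0$, $R_0=0$, $P_1=W$. Since (2.7) holds for each $\xi$, the factor $\pi/2$ survives the minimization over $\xi$ for every $N$. Bounds $\phi_i$ that depend on the evolving state or control are not covered.

## 3. TWO EXTENSIONS.

Theorem 2.1 relies both on the shape of the disturbance sets and on knowledge of the state. The next two results describe the role of each.

### 3.1. Other Disturbance Sets.

Let $\mathcal T$ be a nonempty compact convex set of nonnegative vectors $t=(t_0,\dots,t_N)$. Suppose that $y$ is admissible when

$$\|y_i\|^2\le t_i\ \text{ for all } i,\qquad\text{for some } t\in\mathcal T.\tag{3.1}$$

This covers, for example, simultaneous peak and energy bounds.

**THEOREM 3.1.** *(a) Theorem 2.1 holds under (3.1), with $\sum_i\lambda_i\phi_i^2$ in (2.6) replaced by $\max_{t\in\mathcal T}\lambda^Tt$.*

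*(b) Under stagewise bounds $\|y_i\|_p\le\phi_i$, the supremum of $J_{\rm lin}/J_{\rm opt}$ over all plants, dimensions and horizons is $\pi/2$ for $2\le p\le\infty$, and is infinite for $1\le p<2$.*

*Proof:* In (a), only the last inequality of (2.7) needs an argument. By convexity and the minimax theorem,

$$\inf_{\lambda\in\Lambda}\max_{t\in\mathcal T}\left[x_0^TP_0x_0+\lambda^Tt\right]=\max_{t\in\mathcal T}\inf_{\lambda\in\Lambda}\left[x_0^TP_0x_0+\lambda^Tt\right].$$

For each $t$, the inner infimum on the right is at most $\pi/2$ times the value of the game with $\phi_i=\sqrt{t_i}$. The disturbances of that game all satisfy (3.1), which proves (a).

For $p\ge2$, split each stage into substages, one for each coordinate of $y_i$. The first substage carries $F_i,G_i,R_i$, and the others have $F=I$, $G=0$, $R=0$. The bounds now have the form (3.1), with $\mathcal T$ a product of nonnegative parts of $\ell_{p/2}$ balls. Part (a) gives the upper bound, and the scalar disturbances of Theorem 2.2 give the lower bound. The case $p<2$ is proved in Sec. 5.4. ∎

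### 3.2. Partial Measurements.

Suppose now that $x_0=0$ and that $u_i$ must be a Borel function of the measurements $C_0x_0,\dots,C_ix_i$, for given matrices $C_i$. Define $J_{\rm opt}$ and $J_{\rm lin}$ as in (2.3) within this class. Bounded measurement noise can be carried in the state, and estimation is the case in which $u_i$ represents an estimate.

**THEOREM 3.2.** *For (2.1)–(2.2) with partial measurements and $x_0=0$,*

$$J_{\rm lin}\le\big(32\ln(N+1)+160\big)J_{\rm opt}.$$

*There is an absolute constant $c>0$ such that, for every $N\ge5$, some instance has $J_{\rm lin}/J_{\rm opt}\ge c\ln N$.*

The proof is in Sec. 6.

## 4. THE MINIMIZATION OF $\Gamma(\lambda)$.

We now prove Theorem 2.1. For $\lambda\in\Lambda$, let

$$L_i=S_i^{-1}H_i^TP_{i+1}(F_i-G_iK_i),\qquad A_i=F_i-G_iK_i+H_iL_i.$$

Completing squares, first in $y$ and then in $u$, shows that

$$x^TP_ix=\min_u\max_y\left[x^TR_ix+u^TQ_iu-\lambda_i\|y\|^2+\|F_ix+G_iu+H_iy\|^2_{P_{i+1}}\right],\tag{4.1}$$

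where $\|z\|_P^2=z^TPz$. The optimizers are $u=-K_ix$ and $y=L_ix$. Stationarity in $u$ and $y$, together with differentiation in $x$, gives

$$G_i^TP_{i+1}A_i=Q_iK_i,\qquad H_i^TP_{i+1}A_i=\lambda_iL_i,\qquad F_i^TP_{i+1}A_i=P_i-R_i.\tag{4.2}$$

When $u=-K_ix$, the bracket in (4.1) is at most $x^TP_ix$ for every $y$. Summing along a trajectory proves part (b).

Part (a) follows by backward induction. Suppose that the feasible values of $(\lambda_{i+1},\dots,\lambda_N)$ form a convex set, on which $x^TP_{i+1}x$ is jointly convex in $x$ and these parameters. Then $S_i$ is concave in the semi-definite order, so $S_i>0$ again defines a convex set. For each $y$, the bracket in (4.1) is jointly convex in $(x,u,\lambda)$. Maximization over $y$ and minimization over $u$ preserve this property.

It remains to prove the last inequality in (2.7). Since $\Gamma$ increases with the $\phi_i$ and $J_{\rm opt}$ is continuous in them, we may assume that every $\phi_i>0$.

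The infimum of $\Gamma$ need not be attained in $\Lambda$. We therefore fix $\epsilon>0$ and add a barrier of the type that occurs in risk-sensitive control [15]:

$$\Gamma_\epsilon(\lambda)=\Gamma(\lambda)-\epsilon\sum_{i=0}^N\ln\det S_i.$$

With each $\lambda\in\Lambda$ we associate the Gaussian trajectory

$$x_0^*=x_0,\qquad u_i^*=-K_ix_i^*,\qquad y_i^*=L_ix_i^*+w_i,\qquad x_{i+1}^*=A_ix_i^*+H_iw_i,\tag{4.3}$$

where the $w_i\sim\mathcal N(0,\epsilon S_i^{-1})$ are independent. It satisfies the state equation in (2.1), but not the disturbance bounds.

**LEMMA 1.** *The function $\Gamma_\epsilon$ attains its minimum on $\Lambda$. At a minimizer, $E\|y_i^*\|^2=\phi_i^2$ for every $i$.*

*Proof:* We have $P_0\ge0$ and $0<S_i\le\lambda_iI$. Each term $\lambda_i\phi_i^2-\epsilon\ln\det S_i$ is therefore at least $\lambda_i\phi_i^2-\epsilon m_i\ln\lambda_i$, which is bounded below and tends to infinity with $\lambda_i$. On a sublevel set of $\Gamma_\epsilon$, it follows that each $\lambda_i$ is bounded and each $\det S_i$ is bounded away from zero. The $S_i$ are then uniformly positive definite. Backward induction in (2.5) shows that limit points of the sublevel set lie in $\Lambda$. The set is thus compact, and a minimizer exists.

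Let $d$ denote the differential with respect to $\lambda$. By stationarity of the optimizers in (4.1),

$$dP_i=A_i^T(dP_{i+1})A_i-L_i^TL_i\,d\lambda_i,\qquad dP_{N+1}=0.$$

Moreover, (4.3) gives

$$\begin{aligned}
E\,x_{i+1}^{*T}(dP_{i+1})x_{i+1}^*&=E\,x_i^{*T}A_i^T(dP_{i+1})A_ix_i^*+\epsilon\,{\rm tr}\left[S_i^{-1}H_i^T(dP_{i+1})H_i\right],\\
E\|y_i^*\|^2&=E\|L_ix_i^*\|^2+\epsilon\,{\rm tr}\,S_i^{-1}.
\end{aligned}$$

Combining these three relations yields

$$E\,x_i^{*T}(dP_i)x_i^*-E\,x_{i+1}^{*T}(dP_{i+1})x_{i+1}^*=\epsilon\,d\ln\det S_i-E\|y_i^*\|^2\,d\lambda_i.$$

After summation over $i$, we obtain $d\Gamma_\epsilon=\sum_i(\phi_i^2-E\|y_i^*\|^2)\,d\lambda_i$. This vanishes at a minimizer. ∎

Fix such a minimizer, and define

$$p_i=P_ix_i^*,\qquad q_i=H_i^Tp_{i+1}=\lambda_iy_i^*-S_iw_i,\tag{4.4}$$

where the last equality uses (4.2). For any trajectory, let $Z$ be the vector that stacks $P_{N+1}^{1/2}x_{N+1}$ and all the vectors $Q_i^{1/2}u_i$ and $R_i^{1/2}x_i$. Thus $J=\|Z\|^2$. Let $Z^*$ be the corresponding vector for (4.3). The next lemma says that no causal control can change the correlation between $Z$ and $Z^*$.

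**LEMMA 2.** *Consider a square-integrable trajectory of the plant, starting from $x_0$, in which $u_i$ is a function of $w_0,\dots,w_{i-1}$ and $y_i$ is a function of $w_0,\dots,w_i$. Then*

$$E\,Z^TZ^*=x_0^TP_0x_0+\sum_{i=0}^NE\,q_i^Ty_i.\tag{4.5}$$

*Proof:* The vectors $x_i$, $u_i$ and $x_i^*$ are jointly independent of $w_i$. Hence, by (4.2),

$$\begin{aligned}
E\,p_{i+1}^Tx_{i+1}&=E\,(P_{i+1}A_ix_i^*)^T(F_ix_i+G_iu_i)+E\,q_i^Ty_i\\
&=E\,p_i^Tx_i-E\,x_i^{*T}R_ix_i-E\,u_i^{*T}Q_iu_i+E\,q_i^Ty_i.
\end{aligned}$$

Summing over $i$ gives (4.5). ∎

Write $\kappa=\sqrt{2/\pi}$. We need a standard Gaussian inequality, in a form that allows a nonzero mean.

**LEMMA 3.** *Every Gaussian vector $q$ satisfies $E\|q\|\ge\kappa\,(E\|q\|^2)^{1/2}$.*

*Proof:* Let $g,g'$ be independent standard normal variables, and put $h(m)=E|m+g|$. For $m\ge0$, the derivative $h'(m)=\Pr(|g|\le m)$ is concave and vanishes at zero. Thus $h'(m)/m$ decreases, and $s\mapsto h(\sqrt s)$ is concave. Jensen's inequality gives

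$$h(m)\ge E\,h(|mg'|)=E|mg'+g|=\kappa\sqrt{m^2+1}.$$

By scaling, this settles the scalar case. For a vector, let $\sigma_j^2$ be the second moment of its $j$th coordinate $q^{(j)}$, and assume that $\sigma^2=\sum_j\sigma_j^2>0$. The claim follows by taking expectations in $\|q\|\ge\sum_j(\sigma_j/\sigma)|q^{(j)}|$. ∎

Applying Lemma 2 to the trajectory (4.3) itself, and using (4.4) and Lemma 1, we find

$$E\|Z^*\|^2=x_0^TP_0x_0+\sum_iE\,q_i^Ty_i^*=\Gamma(\lambda)-\epsilon\sum_im_i.\tag{4.6}$$

Now run the optimal nonlinear policy against the admissible disturbance

$$y_i=\phi_i\,q_i/\|q_i\|,$$

with $y_i=0$ when $q_i=0$. The resulting trajectory is bounded and meets the conditions of Lemma 2. By Lemmas 1 and 3 and the Cauchy–Schwarz inequality,

$$E\,q_i^Ty_i=\phi_iE\|q_i\|\ge\kappa\,(E\|y_i^*\|^2)^{1/2}(E\|q_i\|^2)^{1/2}\ge\kappa\,E\,q_i^Ty_i^*.$$

Since $x_0^TP_0x_0\ge0$ and $\kappa<1$, comparison of (4.5) with (4.6) gives $E\,Z^TZ^*\ge\kappa E\|Z^*\|^2$. A second use of the Cauchy–Schwarz inequality yields

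$$J_{\rm opt}\ge E\|Z\|^2\ge\frac2\pi E\|Z^*\|^2\ge\frac2\pi\Big(\inf_\Lambda\Gamma-\epsilon\sum_im_i\Big).$$

Letting $\epsilon\to0$ completes the proof of Theorem 2.1. ∎

## 5. THE ADVANTAGE OF NONLINEAR FEEDBACK.

We turn to Theorem 2.2. The splitting of first-order Fourier coefficients into large and small ones is borrowed from dictatorship testing [14, 16]. The minimax and martingale estimates are standard in sequential prediction [17], and averaging over time scales appears, for a different prediction problem, in [18].

### 5.1. The Plant.

Fix an integer $k\ge2$ and a power of two $\beta\ge2$, and let $n=\beta^{k-1}$. For $0\le j<k$, partition $\{0,\dots,n-1\}$ into consecutive blocks of length $\beta^j$, called the blocks of level $j$.

Let $\chi_a(t)=(-1)^{a\cdot t}$, $0\le a<n$, be the Walsh functions, where $a\cdot t$ is the inner product of the binary expansions. For a block $B$ with length $\ell$ and first point $t_B$, put

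$$\psi_{B,c}(t)=\chi_c(t-t_B),\qquad t\in B,\quad 0\le c<\ell.$$

These functions take the values $\pm1$ and are orthonormal for the average over $B$. The restriction of any $\chi_a$ to $B$ is one of them, up to sign.

To the block $B$ we attach a batch of $2^\ell$ scalar disturbances $y_B(\sigma)\in[-1,1]$, indexed by $\sigma\in\{-1,1\}^\ell$. Define

$$v_{B,c}=2^{-\ell}\sum_\sigma y_B(\sigma)\,\sigma_c.\tag{5.1}$$

Bessel's inequality gives $\|v_B\|\le1$. With $B$ the level-$j$ block that contains $t$, let

$$f_j(t)=\sum_cv_{B,c}\,\psi_{B,c}(t),\qquad f(t)=\frac1k\sum_{j=0}^{k-1}f_j(t).\tag{5.2}$$

The game proceeds in rounds $t=0,\dots,n-1$. In round $t$, the controller first chooses a number $\hat f(t)$. The batches of all blocks whose last point is $t$ are then played, one scalar at a time. For a given $\epsilon>0$, the cost is

$$\frac1n\sum_t\left[(\hat f(t)-f(t))^2+\epsilon\hat f(t)^2\right].\tag{5.3}$$

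This is an instance of (2.1)–(2.2) in $\mathbb R^n$. Take $x_0=0$, $F_i=I$, $R_i=0$, $Q_i=\epsilon/n$ and $P_{N+1}=I/n$. At the stage where $\hat f(t)$ is chosen, $G_i$ is the $t$th unit vector and $H_i=0$. At the stage where $y_B(\sigma)$ is played, $G_i=0$ and $-H_i$ is the coefficient vector of $y_B(\sigma)$ in $f$. Then $x_{N+1}=\hat f-f$. Controls at stages with $G_i=0$ only add to the cost and can be set to zero.

### 5.2. Linear Policies.

Let $\chi=\pm\chi_a$, with the sign and the index chosen independently and uniformly. The variables $\chi(0),\dots,\chi(n-1)$ have mean zero and variance one, and they are uncorrelated.

On each block, $\chi=s\,\psi_{B,c}$ for some sign $s$ and index $c$. Choose the admissible disturbance $y_B(\sigma)=s\,\sigma_c$, and set the disturbances at control stages to zero. Then $v_B$ is $s$ times the $c$th unit vector, so $f_j=f=\chi$. Furthermore,

$$y_B(\sigma)=\sum_{c'}\sigma_{c'}\,\frac1\ell\sum_{t\in B}\chi(t)\psi_{B,c'}(t),$$

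which is a fixed linear function of the values of $\chi$ on $B$.

Everything observed before $\hat f(t)$ is chosen is therefore linear in $\chi(0),\dots,\chi(t-1)$. Under a linear policy, $E\hat f(t)\chi(t)=0$, and so $E(\hat f(t)-f(t))^2\ge1$. The worst-case cost is at least the expected cost, and we conclude that

$$J_{\rm lin}\ge1.\tag{5.4}$$

### 5.3. Nonlinear Policies.

The functions in (2.4) are convex, so $J_{\rm opt}$ is unchanged if every disturbance is restricted to $\pm1$. A policy is then a finite-dimensional vector. The expected cost is convex in this vector and linear in the distribution of the disturbance sequence, which ranges over a simplex. By the minimax theorem, it suffices to find a good policy for each fixed distribution.

Fix a distribution, and let $\mathcal F_t$ denote the information available when $\hat f(t)$ is chosen, with $\mathcal F_n$ containing all disturbances. For random sequences, write

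$$\langle h,h'\rangle=\frac1n\sum_tE\,h(t)h'(t),\qquad \|h\|_*=\langle h,h\rangle^{1/2}.$$

Choose $0<\tau<1$. Split $v_B=v_B'+v_B''$, where $v_B'$ retains the entries of magnitude greater than $\tau$. Then

$$\|v_B'\|\le1,\qquad \|v_B'\|_1\le1/\tau.\tag{5.5}$$

Let $f_j=f_j'+f_j''$ be the corresponding splitting in (5.2). We shall predict the first part and ignore the second.

**LEMMA 4.** *For every batch, $\|v_B''\|\le\kappa+2\tau$. Hence $\|f_j''\|_*\le\kappa+2\tau$.*

*Proof:* We use the Berry–Esseen theorem in the following form [19]. If the $X_c$ are independent and centered, with total variance $s^2>0$, then the Wasserstein-1 distance between $\sum_cX_c$ and $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_cE|X_c|^3$.

Let $s=\|v_B''\|>0$ and $X_c=v_{B,c}''\sigma_c$, with $\sigma$ uniform. The distance is then at most $\tau$. By (5.1),

$$s^2=E_\sigma\Big[y_B(\sigma)\sum_cv_{B,c}''\sigma_c\Big]\le E_\sigma\Big|\sum_cv_{B,c}''\sigma_c\Big|\le\kappa s+\tau.$$

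It follows that $s\le\kappa+\tau/\kappa\le\kappa+2\tau$. The second claim follows from orthonormality. ∎

Define the prediction errors $d_j(t)=f_j'(t)-E[f_j'(t)\mid\mathcal F_t]$. By (5.5), $\|d_j\|_*\le1$ and $|d_j(t)|\le2/\tau$. The key fact is that errors at different levels are almost uncorrelated, whatever the distribution.

**LEMMA 5.** *If $j<j'$, then*

$$|\langle d_j,d_{j'}\rangle|\le\delta\triangleq\frac2{\tau^2}\sqrt{\frac{2\ln(2n)}\beta}.$$

*Proof:* Since $E[d_j(t)\mid\mathcal F_t]=0$, we have $\langle d_j,d_{j'}\rangle=\langle d_j,f_{j'}'\rangle$. Let $\ell=\beta^j$ and $\ell'=\beta^{j'}$, and fix a block $B'$ of level $j'$. By (5.5),

$$\Big|\sum_{t\in B'}d_j(t)f_{j'}'(t)\Big|\le\frac1\tau\max_c|Y_c|,\qquad Y_c=\sum_{t\in B'}d_j(t)\psi_{B',c}(t).\tag{5.6}$$

Group the terms of $Y_c$ according to the $\ell'/\ell$ level-$j$ blocks $B\subset B'$. The sum over $B$ is $\mathcal F_{t_B+\ell}$-measurable, because the batch of $B$ is played in round $t_B+\ell-1$. Its conditional mean given $\mathcal F_{t_B}$ is zero, and its magnitude is at most $2\ell/\tau$. These sums are thus bounded martingale differences. Hoeffding's lemma gives

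$$E\,e^{\theta Y_c}\le e^{\theta^2\omega^2/2}\quad\text{for all real }\theta,\qquad \omega^2=4\ell\ell'/\tau^2.$$

For $\theta>0$, Jensen's inequality now yields $\exp(\theta E\max_c|Y_c|)\le2\ell'e^{\theta^2\omega^2/2}$. Optimizing over $\theta$ gives

$$E\max_c|Y_c|\le\omega\sqrt{2\ln(2\ell')}.$$

Insert this in (5.6), sum over the $n/\ell'$ blocks $B'$, and divide by $n$. The result is at most $\delta$, since $\ell/\ell'\le1/\beta$ and $\ell'\le n$. ∎

Consider the policy

$$\hat f(t)=\frac1k\sum_jE[f_j'(t)\mid\mathcal F_t].$$

It satisfies $\|\hat f\|_*\le1$, and its error is

$$f-\hat f=\frac1k\sum_jf_j''+\frac1k\sum_jd_j.$$

Lemma 4 bounds the norm of the first average. By Lemma 5, the squared norm of the second is at most $1/k+\delta$. Neither bound depends on the distribution, so

$$J_{\rm opt}\le\left(\kappa+2\tau+\sqrt{1/k+\delta}\right)^2+\epsilon.\tag{5.7}$$

For fixed $k$ and $\tau$, we have $\delta\to0$ as $\beta\to\infty$, because $n=\beta^{k-1}$. Choose $\tau$, $\epsilon$ and $1/k$ small, and then $\beta$ large. The right side of (5.7) falls below $2/\pi+\eta$. Together with (5.4) and Theorem 2.1, this proves Theorem 2.2. ∎

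### 5.4. The Case $p<2$.

Replace the batch of each block by one stage whose disturbance is the vector $v_B$ itself, subject to $\|v_B\|_p\le1$. Signed unit vectors are admissible, so (5.4) still holds. The bounds (5.5) also hold, and Lemma 4 is replaced by

$$\|v_B''\|^2\le\tau^{2-p}\|v_B\|_p^p\le\tau^{2-p}.$$

In each $\ell_p$ ball, choose a polytope whose dilation by two contains the ball. The argument of Sec. 5.3 applies to the vertices of these polytopes. Since $x_0=0$, dilating all disturbance sets by two multiplies the value of the game by four. Therefore

$$J_{\rm opt}\le4\left[\left(\tau^{1-p/2}+\sqrt{1/k+\delta}\right)^2+\epsilon\right],$$

which can be made arbitrarily small. The value is positive, because the last disturbance cannot be cancelled. This completes the proof of Theorem 3.1. ∎

## 6. THE EFFECT OF PARTIAL MEASUREMENTS.

The proof of Theorem 3.2 adapts the Gaussian truncation argument that Nemirovski, Roos and Terlaky [20] use for quadratic maximization, and Juditsky and Nemirovski [21] for linear estimation. The additional step is a causal extension of a policy to inadmissible disturbances.

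### 6.1. The Upper Bound.

We may delete disturbances with $\phi_i=0$. After subtracting the known effect of past controls, the information at time $i$ has the form $O_iy$, where $y$ stacks all disturbances. Here $O_0=0$, and $O_iy$ determines $O_{i-1}y$. This change of variables preserves both classes of policies.

Write $Z=\Phi y+\sum_i\Psi_iu_i$. A linear policy $u_i=D_iO_iy$ gives $Z=My$, where $M$ ranges over an affine space of matrices. Let $\mathcal X$ be the set of matrices $X\ge0$ whose diagonal blocks satisfy ${\rm tr}\,X_{ii}\le\phi_i^2$, and put

$$U=\min_M\max_{X\in\mathcal X}{\rm tr}(MXM^T).$$

The objective is convex in $M$ and linear in $X$, the set $\mathcal X$ is compact, and the maximum is coercive in $M$. Hence there is a saddle point $(M,X)$, with associated gains $D_i$. Setting $\nu(y)=\max_i\|y_i\|/\phi_i$, we have

$$\|My\|\le\sqrt U\,\nu(y),\qquad J_{\rm lin}\le U.$$

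Let $g\sim\mathcal N(0,X)$. Optimality of $M$ for $X$ gives $\Psi_i^TMXO_i^T=0$, so the centered vector $\Psi_i^TMg$ is independent of $O_ig$. For $y=g/r$ with $r>0$, every square-integrable policy therefore satisfies

$$E\,Z^TMg=U/r.\tag{6.1}$$

Take a policy $\mu$ with finite worst-case cost $V$ on $\{\nu\le1\}$. For arbitrary $y$, let $i^*$ be the last index at which some admissible sequence has the same information as $y$. Let $y^\circ$ be the admissible sequence of least norm with $O_{i^*}y^\circ=O_{i^*}y$. Define

$$u_i=\mu_i(O_iy^\circ)+D_iO_i(y-y^\circ).$$

For $i\le i^*$, this equals $\mu_i(O_iy)$. The information $O_iy$ reveals whether $i>i^*$, and in that case it determines $y^\circ$. We have thus extended $\mu$ to a Borel policy on all sequences.

If $\nu(y)\le1$, then $\|Z\|\le\sqrt V$. Otherwise, $Z$ is the sum of the response of $\mu$ to $y^\circ$ and the vector $M(y-y^\circ)$, so $\|Z\|\le\sqrt V+2\sqrt U\nu(y)$. From (6.1), with $\nu=\nu(g/r)$,

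$$U/r\le\sqrt{UV}+2U\left(E\,\nu^2\mathbf 1_{\nu>1}\right)^{1/2}.\tag{6.2}$$

Since ${\rm tr}\,X_{ii}\le\phi_i^2$, we have $E\exp(\|g_i\|^2/4\phi_i^2)\le\sqrt2$. For $r\ge2$, it follows that

$$E\,\nu^2\mathbf 1_{\nu>1}\le E\,e^{r^2(\nu^2-1)/4}\le\sqrt2\,(N+1)\,e^{-r^2/4}.$$

With $r^2=8\ln(N+1)+40$, the last term in (6.2) is at most $U/2r$. Hence $U\le4r^2V$, which is the stated bound.

### 6.2. The Lower Bound.

Let $\ell=\lfloor\log_5N\rfloor$, and let $a_1,\dots,a_m$ be a $1/2$-net of the unit sphere in $\mathbb R^\ell$, with $m\le5^\ell$. Let $T$ be the matrix with rows $\sqrt\ell\,a_j^T$. It has full column rank, and $\|Tv\|_\infty\ge\sqrt\ell\,\|v\|/2$ for all $v$.

The coordinates of $y\in[-1,1]^m$ are stored in the state, one per stage, with idle stages added as needed. At the last stage the controller observes only $(I-TT^\dagger)y$, where $T^\dagger$ is the pseudo-inverse, and chooses $u\in\mathbb R^\ell$. The cost is $\|T^\dagger y-u\|^2+\epsilon\|u\|^2$.

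A nonlinear controller can take $u=T^\dagger y'$, where $y'$ is the admissible sequence of least norm with the same observation. Then $y-y'=Tv$, where $v=T^\dagger y-u$ and $\|Tv\|_\infty\le2$. Thus $\|v\|^2\le16/\ell$, and $J_{\rm opt}\le17/\ell$ for small $\epsilon$.

For a linear controller, the error $T^\dagger y-u$ has the form $My+e$ with $MT=I$. By symmetry of the cube, its worst-case squared norm is at least $\max_y\|My\|^2$. Take $g\sim\mathcal N(0,I_\ell)$ and $y={\rm sign}(Tg)$. Then $E\,yg^T=\kappa T/\sqrt\ell$, so $E\,g^TMy=\kappa\sqrt\ell$. The Cauchy–Schwarz inequality gives $E\|My\|^2\ge2/\pi$. Hence $J_{\rm lin}/J_{\rm opt}\ge2\ell/(17\pi)$, which completes the proof of Theorem 3.2. ∎

## 7. CONCLUDING REMARKS.

For unconstrained quadratic regulation with a known state and fixed stagewise Euclidean bounds on additive disturbances, the supremum of the gain from nonlinear feedback is exactly $\pi/2$. The robust least-squares recursion (2.5) achieves this factor to any desired accuracy, using memoryless gains and a convex search over one scalar per stage. No universal constant exists for $\ell_p$ bounds with $p<2$, or with partial measurements.

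The extremal plants in Sec. 5 are time-varying, and their dimension and horizon grow as the ratio approaches $\pi/2$. We have not determined the best constant for a fixed dimension or for time-invariant plants. The results also do not address perturbations of $F_i$ and $G_i$, whose size depends on the evolving state and control.

## REFERENCES

[1] A. H. Sayed and H. Chen, A uniqueness result concerning a robust regularized least-squares solution, *Systems & Control Letters*, vol. 46, pp. 361–369, 2002.

[2] A. H. Sayed, V. H. Nascimento, and F. A. M. Cipparrone, A regularized robust design criterion for uncertain data, *SIAM J. Matrix Anal. Appl.*, vol. 23, pp. 1120–1142, 2002.

[3] H. S. Witsenhausen, A minimax control problem for sampled linear systems, *IEEE Trans. Automat. Control*, vol. 13, pp. 5–21, 1968.

[4] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd edition, Birkhäuser, Boston, 1995.

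[5] A. Gattami, B. Bernhardsson, and A. Rantzer, Robust team decision theory, *IEEE Trans. Automat. Control*, vol. 57, pp. 794–798, 2012.

[6] J. Löfberg, Approximations of closed-loop minimax MPC, *Proc. IEEE Conf. Decision and Control*, pp. 1438–1442, 2003.

[7] D. Mannini and J. B. Rawlings, Disturbance attenuation regulator II: Stage bound finite horizon solution, arXiv:2601.10869, 2026.

[8] D. Bertsimas, D. A. Iancu, and P. A. Parrilo, Optimality of affine policies in multistage robust optimization, *Math. Oper. Res.*, vol. 35, pp. 363–394, 2010.

[9] D. Bertsimas and V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization,  *Math. Program.*, vol. 134, pp. 491–531, 2012.

[10] M. J. Hadjiyiannis, P. J. Goulart, and D. Kuhn, An efficient method to estimate the suboptimality of affine controllers, *IEEE Trans. Automat. Control*, vol. 56, pp. 2841–2853, 2011.

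[11] T. H. Summers and P. J. Goulart, Performance bounds for constrained linear min-max control, arXiv:1307.2087, 2013.

[12] Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, *Optim. Methods Softw.*, vol. 9, pp. 141–160, 1998.

[13] A. Ben-Tal, A. Nemirovski, and C. Roos, Extended matrix cube theorems with applications to $\mu$-theory in control, *Math. Oper. Res.*, vol. 28, pp. 497–523, 2003.

[14] J. Briët, O. Regev, and R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Theory of Computing*, vol. 13, no. 15, 2017.

[15] D. H. Jacobson, Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, *IEEE Trans. Automat. Control*, vol. 18, pp. 124–131, 1973.

[16] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, *SIAM J. Comput.*, vol. 37, pp. 319–357, 2007.

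[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[18] A. Drucker, High-confidence predictions under adversarial uncertainty, *ACM Trans. Comput. Theory*, vol. 5, no. 3, 2013.

[19] L. Goldstein, Bounds on the constant in the mean central limit theorem, *Ann. Probab.*, vol. 38, pp. 1672–1689, 2010.

[20] A. Nemirovski, C. Roos, and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, *Math. Program.*, vol. 86, pp. 463–473, 1999.

[21] A. Juditsky and A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss, *Ann. Statist.*, vol. 46, pp. 1603–1629, 2018.
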